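# Probabilities of Causation in Case–Control Studies without a Known Causal Diagram: Identification in Faithful Finite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proxy methods identify the probabilities of causation without monotonicity, but they assume a causal diagram in which the proxies are independent given a pair of potential outcomes. No experiment can observe that pair. This paper shows that, under faithfulness, the assumption can be verified from case–control data. We consider a binary exposure, a binary outcome, and two covariates unaffected by the exposure, with at least five and four levels. The exposure and covariates may come from any unknown network of finite-valued variables, and the outcome mechanism is arbitrary. Faithfulness means that the probability tables of the network are generic given that mechanism. We prove that, if the data satisfy explicit rank and sign conditions, the proxy assumption is true and the probabilities of necessity and of sufficiency are identified. Under one more observable condition, so are the prevalence and the joint distribution of the potential outcomes. Counterexamples show that the result fails if our non-degeneracy condition is dropped, if hidden variables may be deterministic, or if the exposure may affect the covariates.

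## 1 INTRODUCTION

A case–control study compares the exposure histories of subjects with and without an outcome. An association found in this way may be due to causation, confounding or reverse causation. Even a genuine effect does not determine how many exposed cases owe their outcome to the exposure. That proportion is one of the probabilities of causation [Pearl, 2009], which randomized experiments can in general only bound [Tian and Pearl, 2000].

Shingaki et al. [2026] identified these probabilities from case–control data without monotonicity, using two proxies or one proxy and an instrumental variable (IV). Their work builds on Kuroki and Pearl [2014] and Shingaki and Kuroki [2021]. Each exposure–outcome group mixes two of the four potential outcome types, so its proxy distributions lie on a line. Two such lines meet at the type that the groups share.

The method assumes that one proxy is independent of the other covariate and of the exposure, given *both* potential outcomes. Dawid [2000] criticized assumptions of this kind as being beyond empirical check. A good fit does not obviously help, because another causal structure might produce the same lines with different counterfactuals.

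This paper proves that no faithful finite network can do so, provided that the covariates are unaffected by the exposure and an observable non-degeneracy condition holds. The competing networks may have any number of hidden variables. They may contain direct effects of the covariates on the outcome, arbitrary confounding, or an effect of the outcome on the exposure. Our conditions hold for almost all parameters of both models of Shingaki et al. [2026] when the covariates have at least five and four levels. In that setting, the assumptions of their method can be deduced from the data.

Other approaches need more causal knowledge or have a different target. Sui et al. [2026] identify the probability of necessity in case–control studies under exchangeability and monotonicity, with a known prevalence. Xie and Li [2026] obtain bounds from partial diagrams. Faithfulness [Spirtes et al., 2000, Meek, 1995] has been used to validate adjustment sets [Entner et al., 2013] and, in linear models, proxies [Kummerfeld et al., 2022, Xie et al., 2024]. Those results concern causal effects. Chen et al. [2024] use tensor ranks to learn discrete measurement models. To our knowledge, no earlier result validates a proxy assumption on the joint potential outcomes without a diagram.

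The main difficulty is that two covariates do not determine a latent class decomposition, and the outcome mechanism is not assumed to be generic. We overcome it by removing the variables of the unknown network one at a time. All proofs are in the Supplementary Material.

## 2 PRELIMINARIES

Let $X\in\{x_0,x_1\}$ be the exposure and $Y\in\{y_0,y_1\}$ the outcome. The potential outcomes $Y_x$ satisfy $Y=Y_X$. The type $U=(Y_{x_1},Y_{x_0})$ takes four values:

$$1=(y_1,y_1),\qquad 2=(y_1,y_0),\qquad 3=(y_0,y_1),\qquad 4=(y_0,y_0).$$

These are the doomed, causative, preventive and immune types. Write $y_x(u)$ for the outcome of type $u$ under exposure $x$. The probabilities of necessity, of sufficiency, and of necessity and sufficiency are

$$\mathrm{PN}=p(U=2\mid x_1,y_1),\quad \mathrm{PS}=p(U=2\mid x_0,y_0),\quad \mathrm{PNS}=p(U=2).$$

A *model* has two parts.

1. A Bayesian network on finitely many variables $V$, each with finitely many states and at least two. Its positive conditional probability tables are $\theta=(\theta_i)_{i\in V}$. The network consists of $X$ and variables unaffected by $X$. The latter include two disjoint observed sets, $Z$ and $W$.
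2. An *outcome kernel* $t_u(v)=p(U=u\mid V=v)$, which does not depend on the $X$-coordinate of $v$.

The kernel is otherwise arbitrary. It summarizes all mediators, the disturbance of $Y$, and the dependence between the potential outcomes. It may depend on $Z$, $W$ and every hidden variable. If $X$ does not affect $Y$, then $Y$ may itself belong to $V$ and be a cause of $X$.

**Definition 1** *A model is faithful if the free entries of $\theta$ are algebraically independent over the field $K$ generated by the values of $t$.*

For every graph and every kernel, Lebesgue-almost every $\theta$ is faithful. This notion is stronger than faithfulness for conditional independence alone, since it excludes all accidental polynomial equalities.

The data are the case–control distributions $p(x,z,w\mid y)$. The graph, the hidden state spaces, the kernel and the prevalence $p(y_1)$ are unknown.

## 3 IDENTIFICATION

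### 3.1 TWO COVARIATES WITH UNKNOWN CAUSAL ROLES

Both of the following conditions refer only to the observed distributions.

**Condition 1** *There are linearly independent probability vectors $b_1,\dots,b_4$ on the levels of $W$, and nonnegative vectors $\alpha_u^x$ on the levels of $Z$, such that*

$$p(x,z,w\mid y)=\sum_{u:\,y_x(u)=y}\alpha_u^x(z)\,b_u(w).\tag{1}$$

**Condition 2** *For $x\ne x'$ and every $u$, the five vectors $\alpha_1^x,\dots,\alpha_4^x,\alpha_u^{x'}$ are linearly independent.*

In equation (1), $u$ is only a summation index. We do not assume that it is related to the true type.

Suppose that $Z$ has at least five levels and $W$ at least four. In the two-proxy model of Shingaki et al. [2026], $p(z,x,u)$ and $p(w\mid u)$ are unrestricted, so both conditions hold for almost all parameters. The same is true in their IV model. There, Condition 2 says that the constant function and the four functions $z\mapsto p(x_1\mid z,u)$ are linearly independent.

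For sets $A,B\subseteq V$ and a function $\nu$ of $v$, define the matrix

$$M[\nu]_{a,b}=\sum_{v:\,v_A=a,\ v_B=b}\nu(v)\,p_\theta(v).$$

Put $\epsilon=(1,-1,-1,1)$, $\Gamma=\{\gamma\in\mathbb R^4:\gamma\cdot\epsilon=0\}$ and $t_\gamma=\sum_u\gamma_ut_u$. The functions $t_\gamma$ with $\gamma\in\Gamma$ are the linear combinations of $1$, $p(Y_{x_1}=y_1\mid v)$ and $p(Y_{x_0}=y_1\mid v)$.

We say that $(A,B)$ *resolves* the model if

$$M[t_\gamma]=\sum_{u=1}^4\gamma_u\,a_ub_u^\top\qquad\text{for all }\gamma\in\Gamma,\tag{2}$$

where the $a_u$ are linearly independent, the $b_u$ are linearly independent, and none of these vectors has sum zero.

The first lemma extends equation (1) to the potential outcome that was not realized.

**Lemma 1** *In a faithful model satisfying Conditions 1 and 2, $(Z\cup\{X\},W)$ resolves the model, with $a_u(z,x)=p(Y=y_x(u))\,\alpha_u^x(z)$.*

Equation (2) concerns each potential outcome separately. The second lemma, which is the main technical result, shows that it determines their joint distribution.

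**Lemma 2** *If $(A,B)$ resolves a faithful model, then $t$ takes only the values 0 and 1, and $M[t_u]=a_ub_u^\top$ for every $u$.*

Let $P_{xy}$ be the matrix with entries $p(x,z,w\mid y)$, with rows indexed by $z$. Put $P_x=P_{xy_0}+P_{xy_1}$, and let $P_x^+$ be its Moore–Penrose inverse.

**Theorem 1** *In every faithful model satisfying Conditions 1 and 2,*

$$p(x,z,w,U=u\mid y)=\alpha_u^x(z)\,b_u(w)\qquad\text{whenever }y_x(u)=y.$$

*Hence $W$ is independent of $(Z,X)$ given $U$, and*

$$\mathrm{PN}=\frac{\mathbf 1^\top P_{x_1y_1}P_{x_0}^{+}P_{x_0y_0}\mathbf 1}{p(x_1\mid y_1)},\qquad \mathrm{PS}=\frac{\mathbf 1^\top P_{x_0y_0}P_{x_1}^{+}P_{x_1y_1}\mathbf 1}{p(x_0\mid y_0)}.\tag{3}$$

Condition 2 makes every $\alpha_u^x$ nonzero, so $\mathrm{PN}>0$. Under faithfulness, such data therefore establish that $X$ affects $Y$.

### 3.2 RECOVERING THE PREVALENCE

Shingaki et al. [2026] recover the prevalence from the independence of a known instrument. Without a diagram, an incorrect prevalence might make an invalid instrument look valid. The next theorem excludes this possibility.

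**Condition 3** *There is a positive distribution $q$ on $\{y_0,y_1\}$ for which the four vectors $\sum_xq(y_x(u))\,\alpha_u^x$, $u=1,\dots,4$, are proportional.*

**Theorem 2** *In every faithful model satisfying Conditions 1–3, $p(y)=q(y)$, $Z$ is independent of $(U,W)$, and*

$$p(U=u)=\sum_{x,z}q(y_x(u))\,\alpha_u^x(z).$$

*In particular, PNS and both causal risks are identified.*

## 4 ESTIMATION

Conditions 1 and 2 can be checked in three steps.

1. Check that each $P_{xy}$ has rank two.
2. Check that the row space of each $P_{x_1y}$ meets that of each $P_{x_0y'}$ in a line, and that the four lines are independent. Normalizing them gives the $b_u$.
3. Solve equation (1) for the $\alpha_u^x$, and check the signs and Condition 2.

Condition 3 is then a proportionality check with one unknown.

Suppose that $N$ cases and $N$ controls are sampled independently. In equation (3), replace the probabilities by sample proportions, and truncate $\widehat P_x$ to its four largest singular values before inversion. Under Conditions 1 and 2, $P_x$ has rank four, so this map is smooth near the true distribution. By Theorem 1 and the delta method, the estimators are $\sqrt N$-consistent and asymptotically normal in every faithful model satisfying those conditions.

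As with other methods based on faithfulness [Robins et al., 2003], this guarantee is pointwise.

## 5 COUNTEREXAMPLES

**Without Condition 2.** Let $H_1,H_2,H_3$ be binary hidden variables, with $H_1\to H_2\to X$ and with $H_3$ a root. Let $Z$ have parents $(H_1,H_3)$ and $W$ have parents $(H_2,H_3)$, each with four linearly independent conditional distributions. Put $Y_{x_0}=H_1$ and $Y_{x_1}=H_3$.

For the type $u=(h_3,h_1)$, define

$$b_u(w)=\sum_{h_2}p(h_2\mid h_1,x_0)\,p(w\mid h_2,h_3).$$

Equation (1) holds directly at $x_0$. It holds at $x_1$ because, for fixed $h_3$, the two vectors $b_u$ span the same plane as the two vectors $p(w\mid h_2,h_3)$.

Take $H_1$ uniform, $p(H_2=h_1\mid h_1)=3/4$, and $p(x_1\mid h_2)=(2+h_2)/5$. The true PN is $p(H_1=0\mid x_1)=9/20$, whereas equation (3) gives

$$\frac{2/3-3/5}{2/3-2/11}=\frac{11}{80}.$$

The $\alpha_u^x$ are positive when the conditional distributions of $Z$ are close to uniform, and they are linearly independent for each fixed $x$. All of this persists at nearby faithful parameters. Thus an exact fit of the proxy model is not enough.

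**With deterministic hidden variables.** Take independent roots $E\in\{0,2,3,4\}$ and $E'\in\{0,2,3\}$. Assign type 2 on $\{0,2\}^2\setminus\{(0,0)\}$, type 3 on $\{0,3\}^2\setminus\{(0,0)\}$, type 4 at $(4,0)$, and type 1 elsewhere. Let $(H,H')=(E,E')$ on $\{0,2\}^2\cup\{0,3\}^2\cup\{(4,0)\}$, and $(H,H')=(*,*)$ elsewhere.

Then $(H,H')$ satisfies equation (2) with the following four rank-one terms:

1. the mass at $(*,*)$;
2. the mass on $\{0,2\}^2$;
3. the mass on $\{0,3\}^2$;
4. the mass at $(4,0)$ minus the mass at $(0,0)$.

Generate $(Z,X)$ from $H$ and $W$ from $H'$ by generic tables. Conditions 1 and 2 hold when $p(E=0)$ is small. However, equation (3) counts the doomed subjects at $(0,0)$ as causative.

**With a covariate affected by the exposure.** Let $Z\to X$, $(Z,X)\to H\to W$ and $Y=y_X(H)$, where $H$ is a hidden mediator with four states. Generic tables satisfy Conditions 1 and 2. Here PN depends on the coupling of $H_{x_0}$ and $H_{x_1}$, which the data do not determine.

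## 6 DISCUSSION

In faithful finite networks, case–control data on two covariates unaffected by the exposure can establish both the direction of causation and the probabilities of causation. This does not contradict the causal hierarchy theorem [Bareinboim et al., 2022]. Like distributions with a conditional independence, those satisfying Condition 1 form a lower-dimensional set, which some structures produce for almost all parameter values.

The conditions are demanding. By Lemma 2, they force the type to be a function of the variables in the network, and we do not claim that they hold often. We have also not treated continuous hidden causes of the exposure or covariates, or shown that five and four levels are minimal.

---

# Supplementary Material

## A PROOFS

We treat the free entries of $\theta$ as real variables without sign restrictions. Each $M[\nu]$ is affine in each table. Write $M=M[1]$, and let $\delta_s$ be the table that sets a variable to state $s$. Evaluating at such tables shows that the polynomial matrix $M[\nu]$ determines $\nu$.

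The *volume* of a set of configurations is its proportion among all configurations. Every variable counts as its own ancestor. We use three facts throughout.

**Transfer.** A polynomial identity over $K$ that holds at a faithful $\theta$ holds at every $\theta$. This includes upper bounds on ranks. Vectors computed by linear algebra at a faithful $\theta$ are values of rational functions over $K$. Their linear relations and independence therefore persist nearby and at all faithful points.

**Relabeling.** Permuting the states of a variable permutes the table entries and preserves faithfulness.

**Uniqueness.** Let $t_{jk}=\epsilon_jt_j-\epsilon_kt_k$, whose coefficient vector lies in $\Gamma$, and let $M_{jk}=M[t_{jk}]$. Under equation (2), the column space of $M_{jk}$ is $E_{jk}=\mathrm{span}(a_j,a_k)$. Intersecting these planes gives the lines spanned by the $a_u$. The row spaces give those of the $b_u$. This is the intersection argument of Shingaki et al. [2026]. Hence the matrices $N_u=a_ub_u^\top$ are unique and rational in $\theta$.

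### A.1 PROOF OF LEMMA 1

Let $A_1$ and $A_0$ have columns $a_u(\cdot,x_1)$ and $a_u(\cdot,x_0)$, and let $R$ have rows $b_u^\top$. Put $F=\mathrm{diag}(1,1,0,0)$ and $G=\mathrm{diag}(1,0,1,0)$.

Replace the exposure table $\pi=\theta_X(x_1\mid\cdot)$ by

$$\pi_\tau=\pi+\tau(1-\pi).\tag{4}$$

The $b_u$ are obtained by intersecting observed row spaces. By transfer, the decomposition (1) therefore persists smoothly for small $\tau$, apart from signs, which we do not need.

The two population tables at $x_0$ are only multiplied by $1-\tau$, so their row spaces do not change. Hence $R(\tau)=S(\tau)R$, where $S(0)=I$ and $S(\tau)$ commutes with $G$. The table $p_\tau(x_1,z,w)$ equals $(A_1+\tau A_0)R$. Thus

$$\big[p_\tau(x_1,y_1,z,w)\big]=(A_1+\tau A_0)\,Q(\tau)\,R,\qquad Q=S^{-1}FS.\tag{5}$$

The left side is affine in $\tau$, with slope $[p(x_0,z,w,Y_{x_1}=y_1)]$. Differentiating twice at zero gives

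$$2A_0\dot Q+A_1\ddot Q=0.\tag{6}$$

Since $Q^2=Q$ and $QG=GQ$, an entry $\dot Q_{jk}$ can be nonzero only if $F_{jj}\neq F_{kk}$ and $G_{jj}=G_{kk}$. For each $k$ there is exactly one such $j$. Column $k$ of equation (6) then puts $\dot Q_{jk}\,a_j(\cdot,x_0)$ in the column space of $A_1$. Condition 2 forces $\dot Q=0$.

The slope in equation (5) is therefore $A_0FR$. Exchanging the exposure levels gives $[p(x_1,z,w,Y_{x_0}=y_1)]=A_1GR$. Together with equation (1), these identities give equation (2). The required independence and nonzero sums follow from Conditions 1 and 2. ∎

### A.2 TWO AUXILIARY LEMMAS

In Sections A.2–A.5, $X$ has no special role. The network and the kernel are arbitrary, and $A$ and $B$ may overlap. The first lemma uses the factorization of multilinear probability polynomials, an idea also used by Garrabrant [2021].

**Lemma 3** *Let $\nu_1,\dots,\nu_m$ be functions, not all zero. Suppose that the matrices $M[\nu_l]$, placed side by side, have rank at most one for all $\theta$, or that the same holds when they are stacked. Let $C$ be the set of variables that are constant on the union of the supports. Then the rank of $M$ is at most the number of joint states of $C$. In particular, when $M$ has rank four:*

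*(a) the union of the supports has volume at most $1/4$;*

*(b) if four functions sum to one and each has a matrix of rank at most one for all $\theta$, they are the indicators of four disjoint sets of volume $1/4$.*

**Proof.** By symmetry, suppose that the matrices are side by side. By Gauss's lemma,

$$\Phi=\sum_l\eta_l\,\xi^\top M[\nu_l]\,\xi'=\Phi_L(\theta,\xi)\,\Phi_R(\theta,\xi',\eta)$$

for polynomials $\Phi_L$ and $\Phi_R$. As $\Phi$ is affine in each table, no table occurs in both factors. Call a variable *left* or *right* if its table occurs in the corresponding factor. Regard $\xi$ as the table of an extra left node with parents $A$, and $\xi'$ as that of an extra right node with parents $B$.

Let $i\notin C$ be a parent of a left node $n$. We claim that $i$ is left. There are two states $s$ for which $\Phi|_{\theta_i=\delta_s}\neq0$. Each such polynomial involves only the rows of $\theta_n$ with $v_i=s$. If $i$ were not left, $\Phi_L$ would divide both polynomials and so would involve no row of $\theta_n$, a contradiction. The same claim holds for right nodes.

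Every $i\in C$ is left or right, because $\Phi|_{\theta_i=\delta_s}$ is nonzero for exactly one $s$. Thus the left and right variables form an ancestral set containing $A\cup B\cup C$. Once $v_C$ is fixed, the left tables and $v_A$ involve only left variables, and likewise on the right. So $M[1_{v_C=c}]$ has rank at most one for every $c$. Summing over $c$ gives the rank bound.

Statement (a) follows at once. In (b), four supports of volume at most $1/4$ cover all configurations, so they are disjoint and have volume $1/4$. ∎

**Lemma 4** *Suppose that $(A,B)$ resolves a faithful model. For each $u$, the set where all $t_{jk}$ with $j,k\ne u$ vanish has volume less than $1/2$.*

**Proof.** Equation (2) gives $b_u^\top M^+a_u=1$, so $\mathrm{tr}(M^+M[t_\gamma])=\sum_u\gamma_u$. By transfer and relabeling, the same identity holds at the same $\theta$ for every relabeled copy of $t$. Averaging over all relabelings shows that the mean of $t_\gamma$ over configurations is $\frac14\sum_u\gamma_u$.

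On the set in question, the three numbers $\epsilon_jt_j$ with $j\neq u$ are equal. Both signs occur among these $\epsilon_j$, and $t\ge0$. So the three numbers vanish, and $t_u=1$.

Let $j,k$ be the two types with $\epsilon_j=\epsilon_k=-\epsilon_u$. Both $t_u+t_j$ and $t_u+t_k$ have mean $1/2$. If the set had volume at least $1/2$, then $t_j=t_k=0$ everywhere. This contradicts $\mathrm{rank}\,M_{jk}=2$. ∎

### A.3 VARIABLES THAT DO NOT AFFECT THE RISKS

Let $J$ be the set of variables on which some $t_\gamma$ with $\gamma\in\Gamma$ depends. Let $\Lambda$ be the set of ancestors of $A\cup J$.

**Lemma 5** *Suppose that $(A,B)$ resolves a faithful model and every variable is an ancestor of $A\cup B$. Normalize each $b_u$ to have sum one. Then the $a_u$ do not depend on the tables outside $\Lambda$.*

**Proof.** Fix the tables on $\Lambda$ and let the others vary. The vectors

$$m_\gamma=M[t_\gamma]\mathbf 1=\sum_u\gamma_ua_u$$

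stay fixed. Every derivative therefore has the form $\dot a_u=\epsilon_ud$ for a single vector $d$. This has two consequences.

- If $d\ne0$, then $d\notin\mathrm{span}(a_j:j\ne u)$ for some $u$. All three planes $E_{jk}$ with $j,k\neq u$ then move.
- If, for some $u$, those three planes are constant, then $d$ lies in their intersection and so is zero.

Call a variable outside $\Lambda$ *active* if the $a_u$ depend on its table. Add an inactive node $*$ with parents $B$. An edge whose tail is outside $\Lambda$ is *crossing* if exactly one of its endpoints is active. Suppose that an active variable exists. It has a directed path to $*$, so a crossing edge exists.

*Step 1: the tail of a crossing edge $i\to n$ is binary.* Choose $u$ so that the table of the active endpoint moves all three planes $E_{jk}$ with $j,k\ne u$. Fix one such pair.

Modulo the nonzero vector $m_{jk}=M_{jk}\mathbf 1$, the matrix $M_{jk}$ has rank one. So, for $\ell\perp m_{jk}$,

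$$\Phi=\ell^\top M_{jk}\,\xi=\Phi_L(\theta,\ell)\,\Phi_R(\theta,\xi)\neq0.$$

Choose the coefficients of $\Phi_L$ in $\ell$ to be coprime. Then $\Phi_L$ involves exactly the tables that move $E_{jk}$. Regard $\xi$ as the table of $*$.

Every table outside $\Lambda$ occurs in $\Phi$. Indeed, if one did not, substituting two different tables $\delta_s$ for it would show that the tables of its children do not occur. Continuing to $*$ would give $\Phi=0$. Hence $\theta_i$ and $\theta_n$ occur in different factors.

Restrict $\theta_i$ to tables supported on a proper subset $S$ of the states. If the restriction of $\Phi$ were nonzero, the factor containing $\theta_n$ would involve only its rows with $v_i\in S$. Since $i\notin\Lambda$, relabeling gives the same conclusion for every subset of that size, which is impossible. So all these restrictions vanish.

Tables supported on at most two states affinely span all tables, and $\Phi\neq0$. Therefore $i$ is binary, and $\Phi|_{\theta_i=\delta_s}=0$.

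*Step 2: every directed path from $\Lambda$ to $B$ contains $i$.* Replace $\theta_i$ by $\lambda\theta_i+(1-\lambda)\delta_s$. This multiplies $\Phi$ by $\lambda$ for each of the three pairs. The three planes, and hence all the $a_u$, are constant for $\lambda$ near one. The $b_u$ are then affine in $\lambda$, and the identity (2) extends to $\lambda=0$.

At $\lambda=0$, the equations $\Phi=0$ say that the three vectors $b_j$ with $j\neq u$ coincide. Apply Lemma 3 to the corresponding $t_{jk}$, in the network obtained by fixing $v_i=s$ and deleting $i$. If $C$ were nonempty, these functions would vanish on at least half of the configurations, contrary to Lemma 4. So $C=\emptyset$ and $M$ has rank one. It follows that

$$M[t_\gamma]=m_\gamma\,p(v_B)^\top\quad\text{for all }\gamma\in\Gamma\text{ whenever }\theta_i=\delta_s.\tag{7}$$

By transfer, this holds for all values of the other tables.

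Suppose that a directed path from $\Lambda$ to $B$ avoids $i$. Then some collider-free path from $B$ to $A\cup J$ avoids $i$. Take a shortest one, which may be a single variable. Let $v,v'$ have $v_i=v_i'=s$ and differ exactly on this path. We can give each of them probability $1/2$ by randomizing the top of the path and making all other tables deterministic.

If the path ends in $A$, then $M$ has rank two, contrary to equation (7). Otherwise $v_A=v'_A$ and the path meets $J$ only at its end. We can then choose $v$, $v'$ and $\gamma$ with $t_\gamma(v)\ne t_\gamma(v')$, again contrary to equation (7).

*Step 3: contradiction.* Since $M$ has rank four, some directed path leads from $\Lambda$ to $B$. By Step 2, the tails $i_1,\dots,i_m$ of the crossing edges lie on all such paths, in a common order. In particular, $B\cap\Lambda=\emptyset$.

Put a descendant of $\Lambda$ outside $\Lambda$ in *segment* $h$ if exactly $h$ of these tails are its proper ancestors. Put $*$ in segment $m$. Call the remaining variables outside $\Lambda$ *noise*.

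Apart from noise, segment 0 has outside parents only in $\Lambda$, and segment $h\ge1$ has only $i_h$. Each node of segment $h$ reaches $i_{h+1}$, or $*$ if $h=m$, without using a crossing edge. So each segment is entirely active or entirely inactive.

No edge leaving a noise variable is crossing. Thus the active noise, the inactive noise and $v_\Lambda$ are mutually independent, and each segment uses only noise of its own kind.

Given the noise $\zeta$, the variables $v_\Lambda,v_{i_1},\dots,v_{i_m},v_B$ form a Markov chain with binary intermediate states. Therefore

$$p(v_B\mid v_\Lambda,\zeta)=c(v_B,\zeta)+g_0(v_\Lambda,\zeta)\,g_1(\zeta)\cdots g_{m-1}(\zeta)\,g_m(v_B,\zeta).$$

Here $g_0$ is the conditional probability of one state of $i_1$. For $h\geq1$, $g_h$ is the difference between the transition probabilities of segment $h$ at the two states of $i_h$. Averaging over $\zeta$ turns the product into an active factor times an inactive factor. The variable $v_B$ occurs in the inactive factor.

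If segment 0 is active, then $v_\Lambda$ occurs only in the active factor, so $M$ has rank at most two. If segment 0 is inactive, the active tables only rescale $M_{jk}$ modulo $m_{jk}$, so they move no plane. Both cases are contradictions. ∎

### A.4 A CHILDLESS VARIABLE THAT AFFECTS THE RISKS

For $i\in B$, *slice* $s$ consists of the columns with $v_i=s$. A superscript $s$ denotes restriction to this slice. Type $u$ is *absent* from the slice if $b_u^s=0$.

**Lemma 6** *Suppose that $(A,B)$ resolves a faithful model. If $i\in(B\cap J)\setminus A$ has no children, then some type is absent from each slice of $i$.*

**Proof.** Let $i$ have states $1,\dots,d$, and put $\psi_s=\theta_i(s\mid\cdot)$. Slice $s$ of $M[t_\gamma]$ is a linear function $L_\gamma^s(\psi_s)$. Since $i$ is childless and not in $A$, the function $L=L^s_{\mathbf 1}$ is the same for every $s$.

Fix the other tables, and let $\Pi=\mathrm{span}(\psi_1,\dots,\psi_d)$. This space contains the constant function 1. For $\phi\in\Pi^d$ near $\psi$, there are scalars $c_s$ near one with $\sum_sc_s\phi_s=1$, so $(c_s\phi_s)_s$ is a table. Undoing the scaling shows that the matrices

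$$\big[L_\gamma^1(\phi_1)\ \cdots\ L_\gamma^d(\phi_d)\big]$$

have a decomposition (2). Its terms $N_u(\phi)$ are rational on $\Pi^d$. By uniqueness, scaling $\phi_s$ scales slice $s$ of $N_u$ and leaves the other slices unchanged.

*Step 1: the lemma holds if the $N_u$ are polynomial.* By homogeneity, $N_u^s$ is then a linear function of $\phi_s$ alone. If type $u$ occurs in two slices, the line of $a_u$ is a function of either of two independent arguments alone, so it is constant.

Suppose that all four lines are constant. Then $L_\gamma^s=T_\gamma L$ on $\Pi$ for every $s$, where the fixed map $T_\gamma$ sends $a_u$ to $\gamma_ua_u$. Thus $L_\gamma^s(\psi_1)$ does not depend on $s$. By transfer, $t_\gamma$ does not depend on $v_i$, contrary to $i\in J$.

So some line varies, and $L$ is nonzero modulo the span of the constant lines. Every slice therefore contains a type whose line varies. That type is absent from all other slices, which proves the lemma in this case.

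It remains to exclude a pole along an irreducible polynomial $\omega(\phi)$.

*Step 2: a pole forces $d=2$.* The differences $\epsilon_jN_j-\epsilon_kN_k$ are polynomial, so all the $N_u$ have the same pole order $e\geq1$. Write

$$\epsilon_uN_u=\omega^{-e}\,\hat a_u\hat b_u^\top,$$

with vectors that are regular and nonzero modulo $\omega$. The four products $\hat a_u\hat b_u^\top$ agree modulo $\omega^e$. After normalizing a common coordinate of the $\hat b_u$ to one, we have $\hat a_u\equiv\hat a_1$ and $\hat b_u\equiv\hat b_1$ modulo $\omega^e$.

Expanding the differences gives, for suitable vectors $g_\gamma$ and $h_\gamma$,

$$M[t_\gamma]\equiv g_\gamma\hat b_1^\top+\hat a_1h_\gamma^\top\pmod\omega\qquad(\gamma\in\Gamma).\tag{8}$$

So $M$ has rank at most two modulo $\omega$. But $M$ has rank four whenever the $\phi_s$ span $\Pi$, over any extension field. Hence $\omega$ divides all maximal minors of the coordinate matrix of $\phi$. This requires $\dim\Pi=d$ and $\omega\propto\det\phi$.

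Let $r_h$ be the rank of $h$ generic slices of $M$. On $\det\phi=0$, the first $d-1$ slices are generic, so $r_{d-1}\le2$ while $r_d=4$. The increments of $r_h$ are nonincreasing by symmetry and submodularity. Therefore $d=2$ and $r_1=2$.

A generic point of $\omega=0$ has the form $(\varphi,c\varphi)$ with $\varphi\in\Pi$. There $M=[L(\varphi)\ \ cL(\varphi)]$ has rank two. By equation (8), $\hat b_1$ lies in its row space, so $\hat b_1=(r,cr)$ for some $r\ne0$. This has two consequences.

- No type is identically absent from either slice.
- All the matrices $D_\gamma(\varphi)=L_\gamma^1(\varphi)-L_\gamma^2(\varphi)$ have their columns in the line of $\hat a_1$.

*Step 3: in each slice, exactly three of the vectors $b_u^s$ are parallel.* Suppose that no three are parallel in slice 1. Each line of $a_u$ is then the intersection of two column spaces in that slice, so it depends only on $\phi_1$.

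Fix a generic $\phi_1$, let $\phi_2$ run through a basis of $\Pi$, and place the resulting copies of slice 2 side by side. These matrices satisfy equation (2) with the same $a_u$ and total rank four, so they determine the lines. They do not involve $\phi_1$. Hence the lines are constant and the $N_u$ are polynomial, a contradiction.

The same argument applies to slice 2. All four vectors cannot be parallel, since $r_1=2$.

Let $u_s$ be the exceptional type in slice $s$. Then $a_{u_s}$ lies in the column space of $L(\phi_s)$. These two column spaces are complementary, so $u_1\ne u_2$. The rows of $L_\gamma^s-\gamma_{u_s}L$ are multiples of the three parallel vectors. Reducing modulo $\omega$ gives:

$$\text{the rows of }L_\gamma^s(\varphi)-\gamma_{u_s}L(\varphi)\text{ are multiples of }r,\qquad s=1,2.\tag{9}$$

*Step 4: the form of the kernel.* Choose $\gamma^*\in\Gamma$ with $\gamma^*_{u_1}=1$ and $\gamma^*_{u_2}=0$. Put $D=D_{\gamma^*}$ and

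$$\nu=t_{\gamma^*}|_{v_i=1}-t_{\gamma^*}|_{v_i=2}.$$

The matrix $D$ has rank at most one by Step 2. The rows of $L-D$ are multiples of $r$ by (9).

These statements about common rows and columns are rank bounds. They hold on all of $\Pi$, hence at each $\psi_s$, and hence for all $\theta$. By Lemma 3(b), the four functions $\nu1_{v_i=s}$ and $(1-\nu)1_{v_i=s}$ are indicators of sets of volume $1/4$.

Now apply Lemma 3(a) twice.

- The $D_\gamma$ have a common column direction. Hence $t_\gamma|_{v_i=1}-t_\gamma|_{v_i=2}$ vanishes where $\nu=0$.
- The matrices in (9) share a row direction with $L-D$. Hence $t_\gamma|_{v_i=s}=\gamma_{u_s}$ where $\nu=1$.

Consequently,

$$L_\gamma^s=\gamma_{u_s}D+R_\gamma,$$

where the linear map $R_\gamma$, given by the function $(1-\nu)t_\gamma$, does not depend on $s$.

*Step 5: contradiction.* Both $D$ and $L-D$ are linear families of matrices of rank at most one. Their values at generic $\phi_1,\phi_2$ give four independent column directions, since $M$ has rank four. Each family therefore has a constant row direction, and the two directions differ.

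Choose constant nonzero vectors $\eta,\zeta$ in the span of these directions such that $(L-D)\eta=0$ and $D\zeta=0$. By (9), $b_j^s\cdot\eta=0$ for $j\ne u_s$. So $a_{u_s}$ is parallel to $D(\phi_s)\eta$.

Put $\beta_j=(b_j^1\cdot\zeta,\ b_j^2\cdot\zeta)$. For the two types outside $\{u_1,u_2\}$, both slices of $b_j$ are multiples of $r$. Their vectors $\beta_j$ are therefore independent. Also $\beta_{u_1}\ne0$, because $b_{u_1}^2$ is a nonzero multiple of $r$. So $\beta_{u_1}$ and $\beta_j$ are independent for some $j\notin\{u_1,u_2\}$.

For this pair, $E_{u_1j}$ is spanned by $R_{u_1j}(\phi_1)\zeta$ and $R_{u_1j}(\phi_2)\zeta$. It equals $R_{u_1j}(\Pi)\zeta$ and so is constant. It contains $D(\phi_1)\eta$ for generic $\phi_1$, hence all of $D(\Pi)\eta$, and hence $a_{u_2}$. This contradicts the independence of the $a_u$. ∎

### A.5 PROOF OF LEMMA 2

It suffices to show that $t$ is 0–1 valued and each $M[t_u]$ has rank at most one. These four matrices then sum to a matrix of rank four and satisfy equation (2), so they equal the $N_u$ by uniqueness.

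Note also that, if both risks $t_1+t_2$ and $t_1+t_3$ are 0–1 valued, they determine $t$, which is then 0–1 valued. We use induction on $|V|$.

*Case 1: for some $i\in B$, a type $k(s)$ is absent from each slice $s$.* Then

$$N_u^s=\epsilon_uM[\epsilon_ut_u-\epsilon_{k(s)}t_{k(s)}]^s.$$

So $N_u=M[\nu_u]$ identically in $\theta$, for fixed functions $\nu_u$. Equation (2) gives $t_\gamma=\sum_u\gamma_u\nu_u$ for all $\gamma\in\Gamma$, and in particular $\sum_u\nu_u=1$. By Lemma 3(b), the $\nu_u$ are indicators of a partition. Hence $t_u=\nu_u$, as required.

*Case 2: some $i$ lies in $A\cap B$.* Each row of $M_{jk}$ is supported in one slice of $i$. The row spaces, and thus their intersections, are invariant under projection onto a slice. So each $b_u$ is supported in a single slice. Every slice of $M$ is nonzero, so Case 1 applies.

*Case 3: some childless variable $i$ lies outside $A\cup B$.* Delete $i$ and average $t$ over its table. The smaller model is faithful and satisfies equation (2). By induction, the averaged kernel is 0–1 valued and its matrices have rank one. Since $\theta_i$ is positive, $t$ equals this kernel.

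*Case 4: none of the above holds.* Every variable is now an ancestor of $A\cup B$. By symmetry, we may take a childless variable $i\in B\setminus A$. Lemma 6 and the failure of Case 1 give $i\notin J$, so $i\notin\Lambda$. By Lemma 5, the $a_u$ do not depend on $\theta_i$. In the notation of Section A.4, this means that

$$L_\gamma^s(\varphi)=\sum_u\gamma_ua_u\,\beta_u(\varphi)^\top$$

for every function $\varphi$ of the parents of $i$, where the maps $\beta_u$ are linear.

Delete $i$, take the kernel $t'=t|_{v_i=1}$, and put $B'=(B\setminus\{i\})\cup\mathrm{pa}(i)$. Letting $\varphi$ run through the indicators of parent configurations gives equation (2) for $(A,B')$. The old $b_u$ are the images of the new ones under one stochastic matrix, so the new ones are independent and have nonzero sums.

By induction, $t'$ is 0–1 valued and its matrices for $(A,B')$ have rank one. Since $i\notin J$, the kernels $t$ and $t'$ have the same risks, so $t=t'$. Multiplying by the same stochastic matrix shows that each $M[t_u]$ has rank at most one. ∎

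### A.6 PROOF OF THEOREM 1

Lemmas 1 and 2 give $p(z,x,w,U=u)=a_u(z,x)\,b_u(w)$. This proves the first assertion and the conditional independence.

For fixed $x$, the $\alpha_u^x$ are linearly independent, as are the $b_u$. Hence $b_j^\top P_x^+\alpha_k^x=1_{j=k}$. It follows that

$$P_{x_1y_1}P_{x_0}^+P_{x_0y_0}=\alpha_2^{x_1}b_2^\top,\qquad P_{x_0y_0}P_{x_1}^+P_{x_1y_1}=\alpha_2^{x_0}b_2^\top.$$

Summing the entries gives equation (3). ∎

### A.7 PROOF OF THEOREM 2

Let $a_u^x(z)=p(z,x,U=u)$ and

$$\kappa=\frac{q(y_1)\,p(y_0)}{q(y_0)\,p(y_1)}.$$

By Theorem 1 and Condition 3, both $\kappa a_2^{x_1}+a_2^{x_0}$ and $a_3^{x_1}+\kappa a_3^{x_0}$ are parallel to $p(z,U=1)$. By Condition 2, $a_u^{x_1}$ and $a_u^{x_0}$ are independent. So $\kappa$ is determined by linear algebra. By transfer, both relations persist near $\theta$ with a rational function $\kappa(\theta)$.

Apply the perturbation (4). It leaves $p(z,U=1)$ unchanged and replaces $(a_u^{x_1},a_u^{x_0})$ by $(a_u^{x_1}+\tau a_u^{x_0},\,(1-\tau)a_u^{x_0})$. Comparing coefficients for types 2 and 3 gives

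$$\frac{\kappa_\tau}{\kappa}=\tau\kappa_\tau+1-\tau,\qquad \kappa=\tau+(1-\tau)\kappa_\tau.$$

Differentiating at zero gives both $\dot\kappa=\kappa(\kappa-1)$ and $\dot\kappa=\kappa-1$. Thus $(\kappa-1)^2=0$, and $q(y)=p(y)$.

Condition 3 now says that $Z$ is independent of $U$. The remaining assertions follow from Theorem 1. ∎
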